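\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\op}{\mathrm{op}}

\title{The Oracle Complexity of Stochastic Convex-Composite Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worst-group training, exact penalties for statistical constraints and moment matching all minimize a nonsmooth convex function of $n$ smooth, nonconvex averages. The best known methods find an $\eps$-stationary point with $\bigO(\eps^{-5})$ oracle calls on streaming data and $\bigO(N+N^{4/5}\eps^{-2})$ calls on $N$ data points. Both rates are much worse than those for a single average, and it has been open whether this loss is necessary. We show that the optimal complexities are $\Theta(\eps^{-5})$ and $\Theta(N+N^{3/4}\eps^{-2})$, with no logarithmic gaps. The lower bounds hold for all randomized algorithms and need only logarithmically many averages. The streaming upper bound needs only bounded variance, where the previous rate was $\bigO(\eps^{-6})$. We also show that the exponent $5$ can be beaten for every fixed $n$: with bounded noise, the optimal exponent is $5-\Theta(1/n)$.
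\end{abstract}

\section{Introduction}

Many training objectives are not averages over data. Group-robust learning minimizes the largest of several average losses \citep{mohri19,sagawa20}. A constraint on an error rate can be enforced by an exact penalty on an average, and moment matching minimizes the norm of a vector of averages. Each of these objectives has the form $h(c(x))$, where $h$ is a known nonsmooth convex function and $c$ is a smooth map into $\R^n$ that is observed through samples.

For a single smooth average, the cost of finding an $\eps$-stationary point is understood. It is $\Theta(N+\sqrt N\eps^{-2})$ for $N$ data points \citep{fang18,zhougu19,li21}. For streaming data it is $\Theta(\eps^{-4})$ under bounded variance, and $\Theta(\eps^{-3})$ if the samples are smooth and can be queried more than once \citep{arjevani23}.

The rates for $h(c(x))$ are markedly worse. A step of length $\eps$ gains only about $\eps^2$, and an error in the estimate of $c(x)$ passes through $h$ undamped. Known prox-linear methods therefore keep this estimate accurate to $\eps^2$ along their whole trajectory, which dominates their cost. It is not clear that they must. An error in $c$ merely shifts the objective, so a method might descend on shifted objectives and pay for an accurate estimate only once, at the end. We show that this strategy succeeds when $n$ is fixed, and that no strategy improves the rate once $n$ is logarithmic. We make three contributions.
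\begin{itemize}
\item We prove lower bounds of $\Omega(\eps^{-5})$ for streaming data and $\Omega(N+N^{3/4}\eps^{-2})$ for finite sums. They apply to every randomized algorithm, even one that may revisit samples. For worst-group training with $G$ separately sampled groups we obtain $\tilde\Theta(G\eps^{-5})$ when $\log(1/\eps)\lesssim G\le1/\eps$.
\item We match both lower bounds with a trust-region method, including their dependence on the smoothness, the initial gap and the noise levels. This improves the known rates in two of the three settings of Table~\ref{tab}.
\item For fixed $n$ and bounded noise, we give a method that uses $\tilde\bigO(\eps^{-5+2/(n+3)})$ calls, and we prove a lower bound of $\Omega(\eps^{-5+8/(n+1)})$ for $n\ge4$.
\end{itemize}

\begin{table}[t]
\caption{Oracle calls needed to reach an $\eps$-stationary point when $n$ is unrestricted. Earlier bounds are the best that we know of. The earlier lower bounds are inherited from the case of linear $h$.}
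\label{tab}
\vspace{2mm}
\centering\small
\begin{tabular}{llll}
\toprule
Setting & Earlier lower & Earlier upper & This paper\\
\midrule
Finite sum & $N+N^{1/2}\eps^{-2}$ & $N+N^{4/5}\eps^{-2}$ & $\Theta(N+N^{3/4}\eps^{-2})$\\
Streaming, bounded variance & $\eps^{-4}$ & $\eps^{-6}$ & $\Theta(\eps^{-5})$\\
Streaming, smooth reusable samples & $\eps^{-3}$ & $\eps^{-5}$ & $\Theta(\eps^{-5})$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Related Work.}
With exact values and Jacobians, $\bigO(\eps^{-2})$ evaluations suffice \citep{cartis11,drus19}. The earlier upper bounds in Table~\ref{tab} come from the stochastic prox-linear methods of \citet{trandinh20} and \citet{zhangxiao22}; see also \citet{wu24}. These works count values and Jacobians separately, and use fewer Jacobians than values on streaming data. We count calls that return both. \citet{rafique22} obtained $\tilde\bigO(\eps^{-6})$ for weakly convex--concave min-max problems. If the expectation is outside $h$, unbiased subgradients exist and $\bigO(\eps^{-4})$ samples suffice \citep{davis19}. Our lower bound separates the two orders of composition. Recent complexity results for weakly convex functions \citep{lipan26} and for Goldstein stationarity \citep{kornowski26} concern oracles for the objective itself.

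Our proofs borrow several ideas. The trust-region step and its criticality measure follow \citet{cartis11}. Our finite-sum estimator is the recursive, derivative-corrected estimator that \citet{shen19} used for gradients in a second-order method, where it also gives the exponent $3/4$. Estimating a difference of values by a derivative at a random point of a segment is standard; see \citet{cutkosky23}. Our hard instance reveals random directions one at a time, as in \citet{carmon20}. It uses smoothed indicators of progress similar to those of \citet{arjevani23}, and it hides each direction in a cone similar to the channel of \citet{kornowski22}. The new ingredient is a gate whose opening is located at the mean of the data, so that passing it requires solving a fresh estimation problem.

\section{Problem Formulation}

We consider
\begin{equation}
\min_{x\in\R^d}\ \big\{\Phi(x)\coloneqq h(c(x))\big\},
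\end{equation}
where $h:\R^n\to\R$ is known and $c:\R^d\to\R^n$ has Jacobian $J$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_\op$ for the operator norm.

\begin{assumption}\label{a1}
The function $h$ is convex and $1$-Lipschitz, $J$ is $L$-Lipschitz, and $\Phi(0)-\inf\Phi\le\Delta$.
\end{assumption}

The linearization $\Lambda_x(y)\coloneqq c(x)+J(x)(y-x)$ then satisfies
\begin{equation}\label{model}
|\Phi(y)-h(\Lambda_x(y))|\le\tfrac L2\|y-x\|^2 .
\end{equation}
Moreover, $\Phi+\frac L2\|\cdot\|^2$ is convex and $\partial\Phi(x)=J(x)^\top\partial h(c(x))$ \citep{drus19}.

\begin{definition}
A point $x$ is \emph{$\eps$-stationary} if some $y$ with $\|y-x\|\le\eps/L$ has a subgradient $\Gamma\in\partial\Phi(y)$ with $\|\Gamma\|\le\eps$.
\end{definition}

Up to constants, this is the usual criterion. Let $\hat x$ minimize the $L$-strongly convex function $\Phi+L\|\cdot-x\|^2$, so that $2L\|x-\hat x\|$ is the gradient norm of the Moreau envelope. If this norm is at most $\eps$, then $y=\hat x$ shows that $x$ is $\eps$-stationary. Conversely, if $x$ is $\eps$-stationary, the strongly convex function has a subgradient of norm at most $3\eps$ at $y$. Hence $\|y-\hat x\|\le3\eps/L$ and $2L\|x-\hat x\|\le8\eps$. The prox-linear gradient mapping is also equivalent to this quantity \citep{drus19}.

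We study two kinds of access to $c$.

\begin{assumption}[Finite sum]\label{a2}
We have $c=\frac1N\sum_{i=1}^Nc_i$, and the Jacobians $J_i$ satisfy $\frac1N\sum_i\|J_i(x)-J_i(y)\|^2\le L^2\|x-y\|^2$. A call chooses $(x,i)$ and returns $c_i(x)$ and $J_i(x)$.
\end{assumption}

\begin{assumption}[Streaming]\label{a3}
A call at $x$ draws a fresh sample $\xi$ and returns unbiased estimates $c_\xi(x)$ and $J_\xi(x)$ with $\E\|c_\xi(x)-c(x)\|^2\le\sigma_0^2$ and $\E\|J_\xi(x)-J(x)\|^2\le\sigma_1^2$. We say that the noise is \emph{bounded} if both bounds hold surely, without the expectations.
\end{assumption}

An algorithm \emph{solves} a class of instances if, on each of them and for every $d$, its output is $\eps$-stationary with probability at least $3/4$. We charge only for calls. The parameters $\Delta,L,\sigma_0,\sigma_1$ are known and positive, and ``small $\eps$'' means that $\eps$ is below a threshold depending on them.

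\section{Algorithm}

Throughout, let
\[
r\coloneqq\frac{\eps}{32L},\qquad \delta\coloneqq Lr^2=\frac{\eps r}{32},\qquad T\coloneqq\lceil\Delta/\delta\rceil .
\]
Given estimates $\hat c_t$ and $\hat J_t$ at $x_t$, we set $\hat\Lambda_t(y)=\hat c_t+\hat J_t(y-x_t)$ and solve the convex problem
\begin{equation}\label{step}
x_{t+1}\in\operatorname*{arg\,min}_{\|y-x_t\|\le r}h(\hat\Lambda_t(y)).
\end{equation}
Algorithm~\ref{alg1} repeats this step. With $d_t=x_t-x_{t-1}$, it forms the estimates as follows.

\medskip
\noindent\textbf{Case F (finite sum).} Let $q=\lfloor N^{1/4}\rfloor$. If $q$ divides $t$, set $\tilde x=x_t$ and compute $c(x_t)$ and $J(x_t)$ exactly. Otherwise draw a batch $\mathcal B$ of $q^3$ independent uniform indices and set
\begin{align}
\hat c_t&=\hat c_{t-1}+J(\tilde x)d_t+q^{-3}\sum_{i\in\mathcal B}\big[c_i(x_t)-c_i(x_{t-1})-J_i(\tilde x)d_t\big],\label{fs}\\
\hat J_t&=J(\tilde x)+q^{-3}\sum_{i\in\mathcal B}\big[J_i(x_t)-J_i(\tilde x)\big].\nonumber
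\end{align}

\noindent\textbf{Case S (streaming).} For a step bound $\lambda$ and an accuracy $\alpha$, let
\begin{equation}\label{PM}
P=\lceil\sigma_0^2/\alpha^2\rceil,\qquad M=\lceil\lambda^2(\sigma_1+L\lambda)^2/\alpha^2\rceil,\qquad q=\lceil\sqrt{P/M}\,\rceil .
\end{equation}
If $q$ divides $t$, let $\hat c_t$ be the average of $P$ fresh values at $x_t$. Otherwise let $\hat c_t-\hat c_{t-1}$ be the average of $qM$ independent copies of
\begin{equation}\label{incr}
J_\xi(x_{t-1}+Ud_t)\,d_t,\qquad U\sim\mathrm{Unif}[0,1].
\end{equation}
Let $\hat J_t$ be the average of $M$ fresh Jacobians at $x_t$. We call this the \emph{$(\lambda,\alpha)$-tracker}.

\begin{algorithm}[t]
\caption{Trust-region descent}\label{alg1}
\begin{algorithmic}
\State Set $x_0=0$.
\For{$t=0$ \textbf{to} $T-1$}
\State Form $\hat c_t,\hat J_t$ by Case F, or by Case S with $(\lambda,\alpha)=(r,\delta)$.
\State Compute $x_{t+1}$ by \eqref{step}.
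\EndFor
\State \textbf{Output:} $x_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

When $n$ is small, we can guess $c(x)$ instead of estimating it. For an \emph{anchor} $x$ and a guess $\gamma\in\R^n$, the shifted map $c^\gamma(y)\coloneqq\gamma+c(y)-c(x)$ is known exactly at $x$ and has Jacobian $J$. Fix an integer $H$. A \emph{trial} for $\gamma$ takes up to $H$ steps \eqref{step} on $h\circ c^\gamma$, starting from $x$. It uses the $(r,\delta)$-tracker with $q=H$ and initial value $\gamma$. The trial \emph{stalls} at the first iterate where the step would decrease the model $h\circ\hat\Lambda_t$ by at most $16\delta$. Algorithm~\ref{alg2} runs a trial for every plausible guess. A trial that does not stall makes real progress even if its guess is wrong. If all trials stall, the one with the right guess has found a stationary point.

\begin{algorithm}[t]
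\caption{Descent on guessed offsets}\label{alg2}
\begin{algorithmic}
\State Set the anchor to $x=0$.
\Loop
\State Get $\hat c$ from the $(Hr,H\delta)$-tracker, run along the sequence of anchors.
\State Let $\mathcal N$ be a $(\delta/3)$-net of the ball of radius $H\delta$ around $\hat c$, with $|\mathcal N|\le(7H)^n$.
\State Run a trial for each $\gamma\in\mathcal N$.
\If{some trial completes $H$ steps}
\State Move the anchor $x$ to its endpoint.
\Else
\State Estimate $c(x)$ to accuracy $\delta/3$, and let $\gamma\in\mathcal N$ be nearest to this estimate.
\State \textbf{Output} the point at which the trial for $\gamma$ stalled, and stop.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

The analysis rests on the decrease predicted by the exact model and on the error of the estimated model:
\[
D(x)\coloneqq\Phi(x)-\min_{\|y-x\|\le r}h(\Lambda_x(y))\ge0,\qquad
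E_t\coloneqq\max_{\|y-x_t\|\le r}\big|h(\hat\Lambda_t(y))-h(\Lambda_{x_t}(y))\big| .
\]
Note that $E_t\le\|\hat c_t-c(x_t)\|+r\|\hat J_t-J(x_t)\|$. Proofs are deferred to the appendix.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{a1}: (i) if $D(x)<31\delta$, then $x$ is $\eps$-stationary; and (ii) the iterates of Algorithm~\ref{alg1} satisfy $\frac1T\sum_{t<T}D(x_t)\le\frac32\delta+\frac2T\sum_{t<T}E_t$.
\end{lemma}

By Markov's inequality, Algorithm~\ref{alg1} therefore fails with probability at most $7.5/31<1/4$ whenever $\E E_t\le3\delta$ for all $t$.

\medskip
\noindent\textbf{Finite-Sum Setting.} One pass over the data supports about $N^{1/4}$ steps.

\begin{theorem}\label{thm:fs}
Algorithm~\ref{alg1} solves the class given by Assumptions~\ref{a1} and~\ref{a2} with $\bigO(N+N^{3/4}\Delta L\eps^{-2})$ calls.
\end{theorem}

Since $D(x)$ can be computed with $N$ calls, we may also repeat the algorithm until $D(x_\tau)<31\delta$. The output is then surely $\eps$-stationary, and the expected cost has the same order.

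\medskip
\noindent\textbf{Streaming Setting.} The tracker uses each sample at one point only, so it needs no regularity of the individual samples.

\begin{lemma}\label{lem:track}
Let Assumptions~\ref{a1} and~\ref{a3} hold, and let $x_0,x_1,\dots$ be chosen adaptively with $\|d_t\|\le\lambda$. For any period $q$, the $(\lambda,\alpha)$-tracker satisfies
\[
\E\|\hat c_t-c(x_t)\|^2\le2\alpha^2,\qquad \lambda^2\,\E\|\hat J_t-J(x_t)\|^2\le\alpha^2 .
\]
With $q$ as in \eqref{PM}, its first $S$ points cost at most $P+2S(\sqrt{PM}+M)$ calls. If the noise is bounded and all batch sizes are multiplied by $\lceil4\log(2/\vartheta)\rceil$, then each of $\|\hat c_t-c(x_t)\|\le\alpha$ and $\lambda\|\hat J_t-J(x_t)\|\le\alpha$ holds with probability at least $1-\vartheta$.
\end{lemma}

\begin{theorem}\label{thm:stream}
Algorithm~\ref{alg1} solves the class given by Assumptions~\ref{a1} and~\ref{a3} with
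\[
\bigO\bigg(\Big(1+\frac{\sigma_0L}{\eps^2}\Big)^2+\Big(1+\frac{\Delta L}{\eps^2}\Big)\Big(1+\frac{\sigma_1}{\eps}\Big)\Big(1+\frac{\sigma_1}{\eps}+\frac{\sigma_0L}{\eps^2}\Big)\bigg)
\]
calls. For small $\eps$, this is $\bigO(\Delta L^2\sigma_0\sigma_1\eps^{-5})$.
\end{theorem}

\noindent\textbf{Few Outputs.} Guessing improves the exponent for every fixed $n$.

\begin{theorem}\label{thm:fixed}
Fix $n,\Delta,L,\sigma_0,\sigma_1$, and let Assumptions~\ref{a1} and~\ref{a3} hold with bounded noise. With $H=\lceil\eps^{-1/(n+3)}\rceil$ and batch sizes multiplied by $\bigO(\log(1/\eps))$, Algorithm~\ref{alg2} solves this class with $\bigO(\eps^{-5+2/(n+3)}\log(1/\eps))$ calls.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

The hard instance is a sequence of ramps of length $\ell$ and slope about $\eps$. The direction of each ramp is hidden behind a gate, whose small opening is located at the mean of $N$ vectors of size $\sigma$. The nonsmooth part of the objective slopes toward that opening, so there is no stationary point in front of a gate. To find the opening, however, an algorithm must read half of the vectors, and they become visible only along the preceding ramp. For $L=1$, the opening has size $\eps^2$ on the scale of $c$, so hiding it requires $\sigma/\sqrt N\gtrsim\eps^2$. Smoothness of the components requires $\ell^2\gtrsim\sigma$. This leaves room for about $\Delta/(\eps\ell)\approx\Delta N^{-1/4}\eps^{-2}$ gates.

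\medskip
\noindent\textbf{Construction.} Let $\nu=n-1$ and $h(\theta_0,\theta)=(\theta_0+\|\theta\|_\diamond)/\sqrt2$ on $\R\times\R^\nu$. Here $\|\cdot\|_\diamond$ is either the Euclidean norm, in which case we set $\kappa=1$, or the $\ell_\infty$ norm, in which case $\kappa=\nu^{-1/2}$. The appendix fixes absolute constants $C_1,C_2\ge1$, and then a sufficiently large $C_0\ge1000C_1C_2$. Suppose that $N,\sigma,\ell$ satisfy
\begin{equation}\label{cond}
\frac{C_0\eps}{L}\le\ell\le\frac{\Delta}{26\eps},\qquad \frac{\sigma}{\sqrt N}\le\frac{\eps\ell}{C_0},
\end{equation}
and set
\[
s=C_1\eps/L,\qquad a=C_2\eps/\kappa,\qquad K=\lfloor\Delta/(26\eps\ell)\rfloor,\qquad m=\lceil8\log(60\nu NK^2)\rceil .
\]
The variable is $x=(z,v_1,\dots,v_K)\in\R^\nu\times(\R^m)^K$. The $K$ gates are drawn independently. Gate $k$ consists of a uniform unit vector $u_k\in\R^m$ and, independently of it, vectors $\xi_{k,1},\dots,\xi_{k,N}\in\R^\nu$ with mean $b_k$. Their entries are i.i.d.\ uniform on $[-\sigma/\sqrt\nu,\sigma/\sqrt\nu]$, conditioned on the event $\|b_k\|\le\sigma/\sqrt N$.

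Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let
\[
\rho(t)=\int_0^t\chi(t'/s-1)\,\chi(3-t'/\ell)\,dt',\qquad \omega(t)=\int_0^t\chi(11-|t'|/s)\,dt' .
\]
Both derivatives lie in $[0,1]$. We have $\rho=0$ on $(-\infty,s]$, $\rho'=1$ on $[2s,2\ell]$ and $\rho\le3\ell$. Also $\omega'=1$ on $[-10s,10s]$ and $|\omega|\le11s$. Define
\begin{align*}
\psi_k&=\langle u_k,v_k\rangle-\tfrac12\|v_k\|, &
\eta_k&=\chi\big(1-\|z-b_k/a\|^2/s^2\big)\,\omega(\langle u_k,v_k\rangle),\\
\phi_k&=\chi(2-\psi_k/\ell)^2, &
w_k&=\chi(S_k)-\chi(S_{k-1}),\quad\text{where } S_k=\phi_1+\dots+\phi_k .
\end{align*}
Thus $\psi_k$ is the progress along ramp $k$, and $\eta_k$ is the opening of gate $k$. The weights satisfy $w_k\ge0$ and $\sum_kw_k\le1$, and they select the first unfinished ramp. Finally, let
\begin{equation}\label{hard}
g(x)=2\eps\sum_{k=1}^K\Big[\sqrt{s^2+\|v_k\|^2}-s-4\rho(\psi_k)-2w_k\eta_k\Big],\qquad
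c_i(x)=\sqrt2\,\Big(g(x),\ az-\sum_{k=1}^Kw_k\xi_{k,i}\Big).
\end{equation}
With $c=\frac1N\sum_ic_i$, the objective is $\Phi(x)=g(x)+\|az-\sum_kw_kb_k\|_\diamond$.

\begin{lemma}\label{lem:geom}
Under \eqref{cond}, every realization has the following properties.
\begin{enumerate}
\item[(i)] Assumption~\ref{a1} holds.
\item[(ii)] Each $J_i$ is $(L/2+C_0\sigma/\ell^2)$-Lipschitz. At every point, $\|c_i-c\|\le C_0\sigma$, $\|J_i-J\|\le C_0\sigma/\ell$ and $\|J_i\|_\op\le C_0(\eps\sqrt K+a+\sigma/\ell)$.
\item[(iii)] Every $\eps$-stationary point has $\psi_k>0$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:lower}
Take the Euclidean norm, and suppose that \eqref{cond} holds and $\sigma\ge C_0N^{1/2+1/\nu}\eps^2/L$. A randomized algorithm that makes at most $N\Delta/(208\eps\ell)$ calls to components of its choice outputs an $\eps$-stationary point of the random instance with probability at most $1/5$.
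\end{proposition}

Two choices of $(N,\sigma,\ell)$ now give the main lower bounds. Their hidden constants are absolute.

\begin{theorem}\label{thm:lbfs}
Let $N\ge2$, $n\ge1+\log_2N$ and $\eps^2\le\Delta L/100$. Every algorithm that solves the class given by Assumptions~\ref{a1} and~\ref{a2} needs $\Omega(N+N^{3/4}\Delta L\eps^{-2})$ calls. This holds even if every $J_i$ is $L$-Lipschitz.
\end{theorem}

\begin{theorem}\label{thm:lbstream}
For small $\eps$ and all $n\ge4$, every algorithm that solves the class given by Assumptions~\ref{a1} and~\ref{a3} needs
\[
\Omega\bigg(\frac{\Delta L^2\sigma_0\sigma_1}{\eps^5}\Big(\frac{\eps^2}{\sigma_0L}\Big)^{4/(n+1)}\bigg)
\]
calls, which is $\Omega(\Delta L^2\sigma_0\sigma_1\eps^{-5})$ when $n\ge\log(1/\eps)$. This holds even if the noise is bounded, samples may be queried again at other points, and the samples are Lipschitz with a constant independent of $\eps$. If $\sigma_1^2\le L\sigma_0/2$, the sample Jacobians can also be taken to be $L$-Lipschitz.
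\end{theorem}

Hence Theorems~\ref{thm:fs} and~\ref{thm:stream} are optimal, and so is the exponent $5$ of \citet{trandinh20} and \citet{zhangxiao22}. For fixed $n\ge4$ and bounded noise, Theorems~\ref{thm:fixed} and~\ref{thm:lbstream} place the optimal exponent between $5-\frac8{n+1}$ and $5-\frac2{n+3}$.

In worst-group training, a sample usually comes from a single group. The $\ell_\infty$ version of the construction gives the dependence on the number of groups in that model.

\begin{corollary}\label{cor:group}
Let $\Phi=\max_{j\le G}F_j$, where each $\nabla F_j$ is $L$-Lipschitz and $\Phi(0)-\inf\Phi\le\Delta$. Suppose that a call chooses $(x,j)$ and returns unbiased estimates of $F_j(x)$ and $\nabla F_j(x)$, with errors bounded by $\sigma_0$ and $\sigma_1$. For small $\eps$ and $13\log_2(1/\eps)\le G\le1/\eps$, solving this class needs $\Omega(G\Delta L^2\sigma_0\sigma_1\eps^{-5})$ calls, and $\bigO(\log(1/\eps))$ times this number suffices.
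\end{corollary}

\section{Conclusion}

Placing a nonsmooth convex function outside an average raises the cost of nonconvex learning to $\Theta(\eps^{-5})$ on streaming data and to $\Theta(N+N^{3/4}\eps^{-2})$ on $N$ data points. The extra cost comes from having to estimate the inner map afresh as the iterate moves, and logarithmically many outputs are enough to force it. With fewer outputs, guessing can replace part of the estimation. In that regime we have determined the exponent only up to the constant in $5-\Theta(1/n)$. Its exact value remains open, even for $n=1$.

\clearpage
\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
(i) Suppose that $x$ is not $\eps$-stationary, and let $y$ minimize $\Phi(y)+\eps\|y-x\|$ over $\|y-x\|\le r$. If $y$ were interior, the sum rule would give a subgradient of $\Phi$ at $y$ of norm at most $\eps$. This is impossible because $r\le\eps/L$. Hence $\|y-x\|=r$ and $\Phi(y)\le\Phi(x)-\eps r=\Phi(x)-32\delta$. By \eqref{model}, $D(x)\ge32\delta-\delta/2>31\delta$.

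(ii) By \eqref{model}, the definition of $E_t$ and \eqref{step},
\[
\Phi(x_{t+1})\le h(\hat\Lambda_t(x_{t+1}))+E_t+\tfrac\delta2\le\Phi(x_t)-D(x_t)+2E_t+\tfrac\delta2 .
\]
Sum over $t$ and use $\Delta/T\le\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fs}}

\begin{proof}
The bracket in \eqref{fs} equals $\int_0^1(J_i(x_{t-1}+ud_t)-J_i(\tilde x))d_t\,du$. Every point of this segment is within $qr$ of $\tilde x$. By Assumption~\ref{a2} and Minkowski's inequality, the bracket has conditional root mean square at most $Lqr^2=q\delta$. Its conditional mean is $c(x_t)-c(x_{t-1})-J(\tilde x)d_t$. So $\hat c_t-c(x_t)$ is a sum of fewer than $q$ martingale differences, each with second moment at most $(q\delta)^2/q^3$. This gives $\E\|\hat c_t-c(x_t)\|\le\delta$. Similarly, $r\,\E\|\hat J_t-J(x_t)\|\le r\cdot Lqr/q^{3/2}\le\delta$. Thus $\E E_t\le2\delta$, and Lemma~\ref{lem:descent} gives correctness.

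Each block of $q$ iterations costs at most $N+3q^4\le4N$ calls. Since $q\ge N^{1/4}/2$, the total is at most $4N\lceil T/q\rceil\le4N+8N^{3/4}T$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:track} and Theorem~\ref{thm:stream}}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Conditionally on the past, \eqref{incr} has mean $c(x_t)-c(x_{t-1})$. With $y=x_{t-1}+Ud_t$, its deviation from the mean is
\[
(J_\xi(y)-J(y))d_t+\int_0^1\big(J(y)-J(x_{t-1}+ud_t)\big)d_t\,du .
\]
This has root mean square at most $\lambda(\sigma_1+L\lambda)$. Now $\hat c_t-c(x_t)$ is a sum of martingale differences, one for each call that entered it. Their second moments add up to at most
\[
\frac{\sigma_0^2}{P}+q\cdot\frac{\lambda^2(\sigma_1+L\lambda)^2}{qM}\le2\alpha^2 .
\]
For $\lambda(\hat J_t-J(x_t))$, the corresponding sum is at most $\lambda^2\sigma_1^2/M\le\alpha^2$. The cost of $S$ points is at most $\lceil S/q\rceil P+S(q+1)M\le P+2S(\sqrt{PM}+M)$.

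With bounded noise, the same sums bound the squared suprema of the differences. If these add up to at most $V$, a martingale in a Hilbert space has norm at least $\alpha$ with probability at most $2\exp(-\alpha^2/(2V))$ \citep[Theorem~3.5]{pinelis94}. The larger batches give $V\le\alpha^2/(2\log(2/\vartheta))$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
Lemma~\ref{lem:track} gives $\E E_t\le(\sqrt2+1)\delta\le3\delta$, so Lemma~\ref{lem:descent} applies. The cost follows from $\sqrt P=\bigO(1+\sigma_0L/\eps^2)$, $\sqrt M=\bigO(1+\sigma_1/\eps)$ and $T=\bigO(1+\Delta L/\eps^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
We stop the algorithm if it exceeds $S=1+\lceil\Delta/(H\delta)\rceil=\bigO(\eps^{-2}/H)$ passes through the loop. It then forms only polynomially many estimates in $1/\eps$. By Lemma~\ref{lem:track} and a union bound, all of them meet their stated accuracies with probability at least $3/4$. We work on this event. On each trust region of a trial, the estimated affine model is then within $2\delta$ of the linearization of $c^\gamma$.

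Suppose that a trial completes $H$ steps. Each step decreases $h\circ c^\gamma$ by at least $16\delta-4\delta-\delta/2\ge11\delta$. Both $\gamma$ and $c(x)$ are within $H\delta$ of $\hat c$, so $|h\circ c^\gamma-\Phi|\le2H\delta$ everywhere. Moving the anchor therefore decreases $\Phi$ by at least $7H\delta$. It follows that, within $S$ passes, there is one in which all trials stall.

In that pass, some point of $\mathcal N$ is within $\delta/3$ of $c(x)$, and hence within $2\delta/3$ of the final estimate. So the selected $\gamma$ has $\|\gamma-c(x)\|\le\delta$. Let $y$ be the point where its trial stalled. The model used there is within $3\delta$ of $\Lambda_y$ on the trust region. Thus $D(y)\le16\delta+6\delta<31\delta$, and $y$ is $\eps$-stationary by Lemma~\ref{lem:descent}.

It remains to count calls, omitting the logarithmic factor. Since $Hr=\bigO(1)$, the tracker for the anchors has $P=\bigO(\eps^{-4}/H^2)$ and $M=\bigO(\eps^{-2})$. It costs $\bigO(\eps^{-5}/H^2+\eps^{-4})$ in total. One trial costs $\bigO(H^2\eps^{-2})$, so all trials together cost $\bigO(SH^{n+2}\eps^{-2})=\bigO(H^{n+1}\eps^{-4})$. The final estimate costs $\bigO(\eps^{-4})$. Our choice of $H$ makes the sum $\bigO(\eps^{-5+2/(n+3)})$.
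\end{proof}

\section{Proof of Lemma~\ref{lem:geom}}

In this section, $C$ denotes constants that depend only on $\chi$, and not on $C_0,C_1,C_2$. By \eqref{cond}, $s/\ell\le C_1/C_0\le1/1000$. For $v_k\ne0$, write $\hat v_k=v_k/\|v_k\|$. Then
\begin{equation}\label{psi}
\nabla\psi_k=u_k-\tfrac12\hat v_k,\qquad\|\nabla^2\psi_k\|_\op\le\frac1{2\|v_k\|},\qquad\|v_k\|\ge2\psi_k .
\end{equation}
The functions $\rho(\psi_k)$ and $\phi_k$ are constant where $\psi_k\le s$, so they are smooth also at $v_k=0$.

\subsection{The Weights}

\begin{lemma}\label{lem:switch}
Let $\zeta_1,\dots,\zeta_K$ be fixed vectors of norm at most $B$ in a Euclidean space, and let $W=\sum_kw_k\zeta_k$. Then $\|W\|\le B$, and the Jacobian of $W$ has norm at most $CB/\ell$ and is $CB/\ell^2$-Lipschitz.
\end{lemma}

\begin{proof}
The first claim holds because $w_k\ge0$ and $\sum_kw_k\le1$. Viewing $W$ as a function of $(\phi_1,\dots,\phi_K)$, we have
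\[
\partial_iW=\zeta_i\chi'(S_i)+\sum_{k>i}\zeta_k\big(\chi'(S_k)-\chi'(S_{k-1})\big).
\]
For $j\le i$, the derivative $\partial_j\partial_iW$ is the same expression with $\chi''$ in place of $\chi'$. The $S_k$ are nondecreasing in $k$, and $\chi'$ and $\chi''$ have bounded variation. So all these derivatives have norm at most $CB$. They vanish unless all their indices lie in $I=\{i:S_i<1\}$.

By \eqref{psi}, $\|\nabla\phi_i\|^2\le C\phi_i/\ell^2$ and $\|\nabla^2\phi_i\|_\op\le C/\ell^2$. Since $\sum_{i\in I}\phi_i<1$, we get $\sum_{i\in I}\|\nabla\phi_i\|^2\le C/\ell^2$. The $v_i$-block of the Jacobian is $\partial_iW\,\nabla\phi_i^\top$, which gives the norm bound. The derivative of this block in a direction $f=(f_1,\dots,f_K)$ is
\[
\Big(\sum_{j\in I}\partial_j\partial_iW\,\langle\nabla\phi_j,f_j\rangle\Big)\nabla\phi_i^\top+\partial_iW\,(\nabla^2\phi_i\,f_i)^\top .
\]
It vanishes for $i\notin I$. For $i\in I$, its norm is at most $CB(\|f\|\|\nabla\phi_i\|/\ell+\|f_i\|/\ell^2)$ by the Cauchy--Schwarz inequality. Summing squares over $i$ gives the Lipschitz bound.
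\end{proof}

\subsection{Smoothness and Initial Gap}

\begin{proof}[Proof of (i) and (ii)]
We have $|\eta_k|\le11s$, $\|\nabla\eta_k\|\le C$ and $\|\nabla^2\eta_k\|_\op\le C/s$. The Hessian of $\sum_kw_k\eta_k$ is
\[
\sum_k\eta_k\nabla^2w_k+\sum_k\big(\nabla\eta_k\nabla w_k^\top+\nabla w_k\nabla\eta_k^\top\big)+\sum_kw_k\nabla^2\eta_k .
\]
At a given point $x$, apply Lemma~\ref{lem:switch} with $\zeta_k=\eta_k(x)$ and with $\zeta_k=\nabla\eta_k(x)$. This bounds the operator norm by $C(s/\ell^2+1/\ell+1/s)\le C/s$. The other terms of the sum defining $g$ have a block-diagonal Hessian, whose operator norm is at most $C/s$ by \eqref{psi}. So $\nabla g$ is $C\eps/s$-Lipschitz, and we fix $C_1$ to make this constant at most $L/4$. The same estimates give $\|\nabla g\|\le C\eps\sqrt K$.

Claim (ii) now follows from Lemma~\ref{lem:switch} with $\zeta_k=\xi_{k,i}$ and with $\zeta_k=\xi_{k,i}-b_k$, because $\|\xi_{k,i}\|\le\sigma$. With $\zeta_k=b_k$, the lemma and \eqref{cond} show that $J$ has Lipschitz constant at most $\sqrt2(L/4+CL/C_0^2)\le L$. The function $h$ is convex and $1$-Lipschitz. Finally, $\Phi(0)=\|b_1\|_\diamond\le\eps\ell$ and $\Phi\ge g\ge-24\eps\ell K-44\eps s$. Hence $\Phi(0)-\inf\Phi\le26\eps\ell K\le\Delta$.
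\end{proof}

\subsection{Stationary Points}

\begin{proof}[Proof of (iii)]
Each $\psi_k$ is $\frac32$-Lipschitz, and $\eps/L\le\ell$. It therefore suffices to show that all subgradients have norm greater than $\eps$ at any point where some $\psi_k<2\ell$. Take the smallest such $k$, and let $\theta=az-\sum_jw_jb_j$. A subgradient has the form
\[
\Gamma=\nabla g+(\partial\theta/\partial x)^\top p,\qquad p\in\partial\|\cdot\|_\diamond(\theta).
\]
Here $\|p\|\le1$, and $\|p\|\ge\kappa$ if $\theta\ne0$.

If $\theta\ne0$, the $z$-block of $\Gamma$ is $ap-4\eps\sum_jw_j\nabla_z\eta_j$, which has norm at least $(C_2-C)\eps$. We fix $C_2$ so that this exceeds $\eps$.

Now let $\theta=0$. The $v_k$-block of $\Gamma$ equals $2\eps(\mu\hat v_k-\mu'u_k)+R$, where
\[
\mu=\frac{\|v_k\|}{\sqrt{s^2+\|v_k\|^2}}+2\rho'(\psi_k),\qquad
\mu'=4\rho'(\psi_k)+2w_k\,\chi\Big(1-\frac{\|z-b_k/a\|^2}{s^2}\Big)\,\omega'(\langle u_k,v_k\rangle),
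\]
and $R=-\sum_j(4\eps\eta_j+\langle p,b_j\rangle)\nabla_{v_k}w_j$. If $v_k=0$, then $\mu=0$ and $\hat v_k$ may be any unit vector. By Lemma~\ref{lem:switch} and \eqref{cond}, $\|R\|\le C\eps(C_1+1)/C_0\le\eps/10$. We claim that $\|\mu\hat v_k-\mu'u_k\|\ge0.7$, and distinguish three cases.
\begin{enumerate}
\item If $\psi_k\ge2s$, then $\rho'(\psi_k)=1$, so $\mu'-\mu\ge4-3=1$.
\item If $\psi_k<2s$ and $\|v_k\|\ge10s$, then $\langle u_k,\hat v_k\rangle=\frac12+\psi_k/\|v_k\|\le0.7$ and $\mu\ge0.99$. Since $\mu'\ge0$,
\[
\|\mu\hat v_k-\mu'u_k\|^2\ge\mu^2-1.4\mu\mu'+\mu'^2\ge0.51\mu^2\ge0.49 .
\]
\item If $\|v_k\|<10s$, then $\psi_k\le\ell$, so $\phi_k=1$. By the choice of $k$, $\phi_j=0$ for $j<k$. Hence $w_k=1$ and all other weights vanish. Now $\theta=0$ means that $z=b_k/a$. Also $\omega'(\langle u_k,v_k\rangle)=1$, so $\mu'-\mu\ge2-1=1$.
\end{enumerate}
In every case $\|\Gamma\|\ge1.4\eps-0.1\eps>\eps$.
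\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

We use two standard facts. For a uniform unit vector $u\in\R^m$ and a fixed $v$, we have $\Prob(\langle u,v\rangle>\|v\|/2)\le e^{-m/8}$ \citep[Lemma~2.2]{ball97}. A log-concave density on $\R$ with variance $V$ is bounded by $V^{-1/2}$ \citep[Lemma~5.5]{lovasz07}.

\subsection{One Gate}

Call $\xi_1,\dots,\xi_N\in\R^\nu$ a \emph{free array} if its entries are i.i.d.\ uniform on $[-\sigma/\sqrt\nu,\sigma/\sqrt\nu]$, with no conditioning. Let $b$ be the mean of these vectors.

\begin{lemma}\label{lem:anti}
Suppose that a procedure adaptively reads entries of a free array and then names $z\in\R^\nu$. Suppose that there are always at least $\nu'$ coordinates in each of which at least $N/2$ entries remain unread. Then
\[
\Prob(\|z-b/a\|\le s)\le\Big(\frac{11\,as}{\sigma}\sqrt{N\nu/\nu'}\Big)^{\nu'} .
\]
\end{lemma}

\begin{proof}
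Condition on the procedure's randomness and on everything it has read. This fixes $z$ and a set of $\nu'$ such coordinates, and the unread entries remain i.i.d. The chosen coordinates of $b$ are then independent. Each is a shifted sum of uniform variables, so it has a log-concave density, and its variance is at least $\sigma^2/(6\nu N)$. Their joint density is thus at most $(\sqrt{6\nu N}/\sigma)^{\nu'}$. The event confines them to a ball of radius $as$ in $\R^{\nu'}$, whose volume is at most $(as\sqrt{2\pi e/\nu'})^{\nu'}$. Finally, $\sqrt{12\pi e}<11$.
\end{proof}

\subsection{The Sequence of Gates}

The next lemma covers two models. In the first, a call returns a component $c_i$ and its Jacobian, and a \emph{read} of an array reveals one vector $\xi_i$. In the second, which we need for Corollary~\ref{cor:group}, a call returns only $g$ and one further coordinate of $c_i$, with their gradients. There a read reveals one entry.

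\begin{lemma}\label{lem:gates}
Let $1\le Q\le\nu N$ be an integer. Suppose that every procedure that makes fewer than $Q$ reads of a free array and then names $z$ has $\Prob(\|z-b/a\|\le s)\le1/(60Q)$. Then, under \eqref{cond}, an algorithm with at most $QK/2$ calls outputs an $\eps$-stationary point with probability at most $1/5$.
\end{lemma}

\begin{proof}
Say that a point \emph{opens} gate $k$ if $\|z-b_k/a\|\le s$ or $\psi_k>0$. Let $c_i^{[k]}$ be obtained from \eqref{hard} by replacing $\phi_k$ by $1$, $\eta_k$ by $0$, and $\rho(\psi_j)$ by $0$ for all $j\ge k$. This makes $w_j=0$ for $j>k$. Hence $c_i^{[k]}$ depends only on gates $1,\dots,k-1$ and on $\xi_{k,i}$. Each entry of $\xi_{k,i}$ enters only the corresponding coordinate. Given the earlier gates, a call to $c_i^{[k]}$ can therefore be answered with one read of the $k$-th array.

We run the algorithm against an idealized oracle that keeps a counter $k$, initially $1$. Each query is presented to gate $k$. While it opens the current gate, the counter increases and the same query is presented to the next gate. If the counter comes to rest at $k\le K$, the query is \emph{answered at gate $k$}, using $c_i^{[k]}$. Once all gates are open, the oracle uses $c_i$. We treat the output as one last query.

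\emph{The two oracles rarely differ.} Consider a query answered at gate $k$. If it has $\psi_j\le0$ for all $j>k$, then $c_i^{[k]}=c_i$ in a neighborhood of it, so the answer is the true one. Fix $t$ and $j$. In the idealized run, the event that query $t$ is answered at a gate before $j$ is determined by the algorithm's randomness and gates $1,\dots,j-1$. On this event, so is the query itself. The probability that the event occurs and the query has $\psi_j>0$ is thus at most $e^{-m/8}$. By a union bound, the idealized and true runs differ with probability at most $(QK/2)Ke^{-m/8}\le1/120$.

\emph{Few gates are cheap.} Call a gate \emph{cheap} if one of the first $Q$ queries presented to it opens it. Fix the algorithm's randomness and gates $1,\dots,k-1$. Consider the queries that would be presented to gate $k$ if all of them were answered with $c_i^{[k]}$. They agree with the actual ones up to and including the query that opens the gate. Each of the first $Q$ is independent of $u_k$ and is computed from fewer than $Q$ reads. If the $k$-th array were free, the gate would be cheap with probability at most $Q(1/(60Q)+e^{-m/8})\le1/30$. A free array has $\E\|b\|^2=\sigma^2/(3N)$, so the event on which we conditioned has probability at least $2/3$. Each gate is therefore cheap with probability at most $1/20$. By Markov's inequality, at least $K/2$ gates are cheap with probability at most $1/10$.

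By Lemma~\ref{lem:geom}(iii), an $\eps$-stationary output opens all remaining gates. If a gate is opened and is not cheap, then at least $Q$ calls were answered at it. With at most $QK/2$ calls, success in the idealized run thus requires at least $K/2$ cheap gates. The true success probability is at most $1/10+1/120\le1/5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $Q=\lceil N/2\rceil$. Fewer than $Q$ reads leave at least $N/2$ vectors unread, so Lemma~\ref{lem:anti} applies with $\nu'=\nu$. Since $as=C_1C_2\eps^2/L$, its bound is at most $(11C_1C_2/C_0)^\nu/N\le1/(60Q)$. Now apply Lemma~\ref{lem:gates}, and note that $K\ge\Delta/(52\eps\ell)$ gives $QK/2\ge N\Delta/(208\eps\ell)$.
\end{proof}

\section{Proofs of the Remaining Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lbfs}}

\begin{proof}
We first recall why $N$ calls are necessary. For $x\in\R$, let $c_i(x)=\sqrt2(Lx^2/4+t_ix,\,0)$, where $t_i=\pm10\eps+B(Z_i-\bar Z)$. The common sign is uniform, and the $Z_i$ are independent standard Gaussians with average $\bar Z$. Then $\Phi(x)=Lx^2/4\pm10\eps x$ has initial gap $100\eps^2/L\le\Delta$. Its $\eps$-stationary points are within $3\eps/L$ of $\mp20\eps/L$, so they reveal the sign. By exchangeability, reading $N-1$ of the $t_i$ adaptively is equivalent to reading $t_1,\dots,t_{N-1}$. This Gaussian vector has a nonsingular covariance proportional to $B^2$. For large $B$, the sign cannot be recovered from it with probability $3/4$.

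Next set
\[
\sigma=2C_0\sqrt N\,\eps^2/L,\qquad\ell=2C_0^2N^{1/4}\eps/L .
\]
If $\ell>\Delta/(26\eps)$, then $N^{3/4}\Delta L\eps^{-2}=\bigO(N)$ and we are done. Otherwise \eqref{cond} holds, and $N^{1/\nu}\le2$ gives the remaining hypothesis of Proposition~\ref{prop:lower}. Since $C_0\sigma/\ell^2=L/(2C_0^2)$, every $J_i$ is $L$-Lipschitz by Lemma~\ref{lem:geom}(ii). The proposition shows that more than $N^{3/4}\Delta L/(416C_0^2\eps^2)$ calls are needed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lbstream}}

\begin{proof}
Set
\[
\sigma=\frac{\sigma_0}{C_0},\qquad\ell=\frac{\sigma_0}{\sigma_1},\qquad X=\frac{\sigma L}{C_0\eps^2},\qquad N=\big\lfloor X^{2\nu/(\nu+2)}\big\rfloor,
\]
and let a sample be a uniformly random component. A streaming algorithm, even one that revisits samples, is a special case of an algorithm that chooses components.

By construction, $N^{1/2+1/\nu}\le X$. Since $\nu\ge3$, we have $\sigma/\sqrt N=\bigO(\eps^{6/5})$, so \eqref{cond} holds for small $\eps$, uniformly in $n$. By Lemma~\ref{lem:geom}(ii), the noise is bounded by $\sigma_0$ and $\sigma_1$, and each $J_i$ is $(L/2+\sigma_1^2/\sigma_0)$-Lipschitz. Also $\|J_i\|_\op$ stays bounded as $\eps\to0$, because $K=\bigO(1/\eps)$. As $2\nu/(\nu+2)=2-4/(n+1)$, Proposition~\ref{prop:lower} gives the lower bound
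\[
\frac{N\Delta\sigma_1}{208\,\eps\,\sigma_0}=\Omega\bigg(\frac{\Delta\sigma_1}{\eps\sigma_0}\Big(\frac{\sigma_0L}{\eps^2}\Big)^{2-4/(n+1)}\bigg).
\]
If $n\ge\log(1/\eps)$ and $\sigma_0L\le1/\eps$, then $(\sigma_0L/\eps^2)^{4/(n+1)}\le e^{12}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:group}}

\begin{proof}
For the upper bound, take $c=(F_1,\dots,F_G)$ and $h=\max$. Inequality \eqref{model} holds, so the proof of Lemma~\ref{lem:descent} applies. Run a separate $(r,\delta)$-tracker for each loss, with $\vartheta=1/(100GT)$. With probability at least $0.98$ we have $E_t\le2\delta$ for all $t$, because the maximum is $1$-Lipschitz in $\ell_\infty$. In that case at most a fraction $5.5/31$ of the iterates are not $\eps$-stationary, so the failure probability is below $1/4$. The cost is $\bigO(G\log(GT))$ times that in Theorem~\ref{thm:stream}.

For the lower bound, use the $\ell_\infty$ construction with
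\[
\nu=\lfloor G/2\rfloor,\qquad\sigma=\frac{\sqrt\nu\,\sigma_0}{C_0},\qquad\ell=\frac{\sigma_0}{\sigma_1},\qquad N=\bigg\lfloor\Big(\frac{\sigma_0L}{C_0^2\eps^2}\Big)^2\bigg\rfloor .
\]
Since $\nu\le1/\eps$, we have $\sigma/\sqrt N=\bigO(\eps^{3/2})$, so \eqref{cond} holds for small $\eps$. The objective is the maximum of the $2\nu$ losses $g\pm(az-\sum_kw_kb_k)_j$, one of which we duplicate if $G$ is odd. Each loss is the inner product of $c$ with a unit vector, so its gradient is $L$-Lipschitz. A call replaces $b_k$ by $\xi_{k,i}$ outside $g$, for a uniform index $i$. The entries of $\xi_{k,i}-b_k$ are at most $2\sigma_0/C_0$ in absolute value. By Lemma~\ref{lem:switch}, the errors are thus bounded by $\sigma_0$ and $\sigma_1$.

Let $Q=\lfloor\nu N/4\rfloor$. After fewer than $Q$ reads of single entries, at least $\nu'=\lceil\nu/2\rceil$ coordinates each have at least $N/2$ unread entries. Since $as\sqrt N/\sigma\le C_1C_2/C_0\le1/1000$, the bound of Lemma~\ref{lem:anti} is at most $2^{-\nu}\le\eps^6$. This is at most $1/(60Q)$ for small $\eps$, because $Q=\bigO(\eps^{-5})$. By Lemma~\ref{lem:gates}, the number of calls must exceed $QK/2=\Omega(G\Delta L^2\sigma_0\sigma_1\eps^{-5})$.
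\end{proof}

\end{document}
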